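\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}[1]{\left\lceil #1\right\rceil}
\newcommand{\down}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\Reb}{\textnormal{\textsc{Rebalancing}}}

\title{The Exact Weight Boundary near $1$ for\\ Four-Voter Coalitional Manipulation of Borda}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the Borda rule, a voter who ranks $n+1$ candidates awards them $n,n-1,\dots,0$ points. Shen, Tang and Deng considered two manipulators and two non-manipulators, all of weight $1$ except for one non-manipulator of weight $w$, with ties counting as a success. They showed that manipulation is easy for $w\le1$ and NP-hard for every rational constant $w>1$. We let $w$ depend on $n$ and find that the complexity changes three times near $1$. The problem is in P if $w\le 1+\frac1n$ or $1+\frac1{n-3}<w\le1+\frac2n$. It is NP-complete for every polynomial-time computable $w(n)$ that avoids these two intervals and is at most $n^{1-\gamma}$ for a constant $\gamma>0$. Under the Exponential Time Hypothesis, this upper bound cannot be dropped. When all four voters are unweighted, manipulation always succeeds, but we show that it is NP-complete to decide whether the standard reversal strategy can be improved by a single point.
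\end{abstract}

\section{Introduction}

Voting rules turn the rankings of several agents into one decision. With three or more possible winners, every non-dictatorial rule sometimes rewards an insincere vote \cite{gibbard,satterthwaite}, so it is natural to ask how hard such votes are to find. For the Borda rule, one manipulator can use a greedy algorithm \cite{bartholdi}. For two manipulators the problem is NP-hard \cite{betzler,davies}, even against three sincere voters \cite{betzler}.

Shen, Tang and Deng \cite{shen} studied two manipulators against two sincere voters, where one sincere voter has weight $w$ and everybody else has weight $1$. They call this problem 2-2BM. If $w\le1$, the manipulators succeed by reversing one sincere vote each and moving their favorite to the top. This is the \emph{Respective REVERSE} algorithm. For every rational constant $w>1$, they proved the problem NP-hard.

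In this paper we ask how much extra weight the sincere voter really needs. If the favorite has $n$ rivals, a constant $w>1$ gives this voter up to $(w-1)n$ extra points to award to a candidate. That is an unbounded advantage, and the reductions of \cite{shen} use it to make room for a hard instance. They do not cover nearly equal weights, such as a stake-weighted vote in which three voters hold $q$ tokens each, the fourth holds $q+1$, and $q$ is comparable to $n$.

Our main contribution is the exact answer, summarized in Table~\ref{tab:results}. A bounded number of extra points already makes manipulation hard. Moreover, the complexity is not monotone in the weight: as $w$ moves away from $1$, the problem is easy, then hard, then easy, and then hard again. In the token example, it is NP-complete when $q<n/2$ or $q\in\{n-3,n-2,n-1\}$, and it is in P for all other $q$. Thus, unless $\mathrm P=\mathrm{NP}$, comparing the total weights of the two sides does not determine the complexity once weights may depend on $n$. Our proof also gives a short derivation of the hardness for constant $w>1$.

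\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
Weight $w=w(n)$ & Complexity of 2-2BM & Reference\\
\midrule
$w\le1$ & in P & \cite{shen}\\
$1<w\le1+\frac1n$ & in P & Theorem~\ref{thm:easy}\\
$1+\frac1n<w\le1+\frac1{n-3}$ & NP-complete & Theorem~\ref{thm:hard}\\
$1+\frac1{n-3}<w\le1+\frac2n$ & in P & Theorem~\ref{thm:easy}\\
$1+\frac2n<w\le n^{1-\gamma}$ & NP-complete & Theorem~\ref{thm:hard}; \cite{shen} for constant $w$\\
$w\ge n^{1-o(1)}$ & not NP-hard under ETH & Theorem~\ref{thm:large}\\
$w=\Omega(n/\log n)$ & in P & Theorem~\ref{thm:large}\\
\bottomrule
\end{tabular}
\caption{Results for $n+1$ candidates and polynomial-time computable rational weights. Each condition is to hold for all large $n$, and $\gamma>0$ is any constant. ETH is the Exponential Time Hypothesis.}
\label{tab:results}
\end{table}

The difficulty near the boundary is that Respective REVERSE fails there by at most one point. A reduction therefore has to produce a hard instance together with an almost perfect solution, which it writes into the sincere votes. The same construction gives a result without any weights. With two unweighted voters on each side, it is NP-complete to decide whether some manipulation wins by a larger margin than Respective REVERSE (Theorem~\ref{thm:margin}).

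\paragraph{Related Work}
Weighted Borda manipulation with an unbounded coalition is NP-hard already for three candidates \cite{conitzer}. Known algorithms include approximations of the coalition size \cite{zuckerman}, approximations of the winning margin \cite{brelsford,keller}, and exact exponential algorithms \cite{yang}.

The hardness proofs in \cite{betzler,davies,shen} start from the problem of writing a vector as a sum of two permutations. Yu, Hoogeveen and Lenstra \cite{yu} proved this problem NP-complete by encoding 3-Partition in the delays of a flow shop. It is equivalent to recovering a permutation from its displacements, or diagonal X-ray \cite{brunetti}. Our encoding is in the same spirit, but we need the additional near-solution and so give a separate reduction. It uses a decomposition into residue classes, an idea that also appears in work on sums of two uniform random variables \cite{mao,chaudhary}. From \cite{betzler,davies,shen} we take the device of a block of strong rivals who must receive the manipulators' lowest scores. Hardness in the presence of a solution to a nearby instance is the general subject of reoptimization \cite{ausiello}.

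\section{Preliminaries}

Let $[n]=\{1,\dots,n\}$. The candidates are the favorite $c^*$ and the \emph{rivals} $c_1,\dots,c_n$. The voters are the non-manipulators $N_1,N_2$ and the manipulators $M_1,M_2$. A vote assigns the scores $0,\dots,n$ bijectively to the candidates, and the scores of $N_1$ are multiplied by a rational weight $w=1+\eps>0$. Given the votes of $N_1$ and $N_2$, the problem 2-2BM asks whether the manipulators can vote so that no rival has a larger total than $c^*$.

A \emph{weight function} is a map $n\mapsto w(n)\in\mathbb Q_{>0}$ computable in time polynomial in $n$. It defines the version of 2-2BM in which instances with $n$ rivals use the weight $w(n)$. ETH \cite{impagliazzo} implies that 3-SAT with $v$ variables cannot be solved in time $2^{o(v)}$.

Let $a$ and $x_i$ be the scores that $N_1$ gives to $c^*$ and $c_i$, \emph{before} multiplication by $w$. Let $b$ and $y_i$ be the corresponding scores from $N_2$. We may assume that both manipulators rank $c^*$ first. They then give $c_i$ the scores $n-\sigma_i$ and $n-\tau_i$, where $\sigma$ and $\tau$ are permutations of $[n]$. The lead of $c^*$ over $c_i$ is
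\[
\sigma_i+\tau_i-w(x_i-a)-(y_i-b),
\]
and the smallest lead is the \emph{margin} of the manipulation. Define the \emph{demand} of $c_i$ by
\[
d_i=f(x_i)+y_i,\qquad\text{where } f(x)=\up{w(x-a)}-b .
\]
A list of $n$ integers $d_1,\dots,d_n$ is \emph{feasible} if there are permutations $\sigma,\tau$ of $[n]$ with $\sigma_i+\tau_i\ge d_i$ for all $i$. A successful manipulation exists exactly when the list of demands is feasible.

\section{Efficient Manipulation}

For $n\ge7$, we divide the positive weights into the two sets
\begin{align*}
E_n&=\Big(0,\,1+\tfrac1n\Big]\cup\Big(1+\tfrac1{n-3},\,1+\tfrac2n\Big],\\
H_n&=\Big(1+\tfrac1n,\,1+\tfrac1{n-3}\Big]\cup\Big(1+\tfrac2n,\,\infty\Big).
\end{align*}

\begin{definition}[Respective REVERSE \cite{shen}]
Manipulator $M_j$ ranks $c^*$ first, followed by the rivals in the opposite order to $N_j$. That is, $\sigma_i=x_i+\mathbf 1[x_i<a]$ and $\tau_i=y_i+\mathbf 1[y_i<b]$.
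\end{definition}

\begin{theorem}\label{thm:easy}
If $n\ge7$ and $w\in E_n$, then Respective REVERSE succeeds whenever any manipulation does. Hence 2-2BM is in P for every weight function with $w(n)\in E_n$ for all large $n$.
\end{theorem}

\begin{proof}
Under Respective REVERSE, the shortfall at $c_i$ is
\[
d_i-\sigma_i-\tau_i=\up{\eps(x_i-a)}-a-b-\mathbf 1[x_i<a]-\mathbf 1[y_i<b].
\]
The algorithm succeeds if no shortfall is positive. If the shortfalls have a positive sum, then $\sum_i d_i>n(n+1)$ and no manipulation succeeds. We show that one of these two cases always occurs.

If $w\le1$, then $\eps(x_i-a)\le a$, so no shortfall is positive. Now let $0<\eps\le2/n$. No shortfall is positive if $a+b\ge2$, or if $a+b=1$ and $\eps\le1/n$. If $a=b=0$, all shortfalls are positive.

It remains to consider $a+b=1$ and $\eps>1/(n-3)$. Here $\up{\eps j}\ge2$ for $j\ge n-3$. For $(a,b)=(0,1)$, the shortfalls sum to
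\[
\sum_{j=1}^{n}\big(\up{\eps j}-1\big)-1\ge3 .
\]
For $(a,b)=(1,0)$, the rival with $x_i=0$ has shortfall $-2$, and the sum is
\[
\sum_{j=1}^{n-1}\big(\up{\eps j}-1\big)-2\ge1 .\qedhere
\]
\end{proof}

Very large weights are easy for a different reason: only a few rivals can threaten $c^*$.

\begin{theorem}\label{thm:large}
For $w\ge1$, 2-2BM can be solved in time $2^{O(n/w)}$ times a polynomial in the input size. Hence it is in P for weight functions $w(n)=\Omega(n/\log n)$, and under ETH it is not NP-hard for weight functions $w(n)\ge n^{1-o(1)}$.
\end{theorem}

\begin{proof}
If $w(n-a)>3n$, the rival with $x_i=n$ has demand above $2n$, and we answer ``No''. Otherwise at most $3n/w$ rivals have $x_i>a$. A rival with $x_i\le a-n/w$ has demand at most $0$. So the number $r$ of rivals with positive demand is at most $4n/w$.

We may give these rivals the $r$ largest values of both $\sigma$ and $\tau$, since doing so in their existing relative order lowers none of their values. For each $j$ and each pair of $j$-element subsets of these $r$ values, we record whether the two subsets can meet the first $j$ positive demands. Dynamic programming fills this table of at most $4^r$ entries in polynomial time per entry.

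If $w(n)\ge n^{1-o(1)}$, the running time is $2^{n^{o(1)}}$. A polynomial-time reduction from 3-SAT would then contradict ETH.
\end{proof}

\section{Hardness Results with $w\in H_n$}

\begin{theorem}\label{thm:hard}
There is an absolute constant $C$ such that the following holds for every weight function with $w(n)\in H_n$ for all large $n$.
\begin{enumerate}
\item[(i)] If $w(n)\le n^{1-\gamma}$ for a constant $\gamma>0$ and all large $n$, then 2-2BM is NP-complete.
\item[(ii)] If $w(n)\le n/(\log_2n)^C$ for all large $n$, then 2-2BM is not in P unless ETH fails.
\end{enumerate}
\end{theorem}

This section sets up the reduction and treats weights that are not too close to $1$. Section~\ref{sec:close} treats the other weights and completes the proof.

\subsection{Partitions That Are Off by One}

We reduce from a partition problem whose input includes an almost correct partition.

\begin{definition}
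An instance of \Reb{} consists of an integer $B$ in unary and a multiset of items from $\{2,\dots,B\}$, divided into $k\ge2$ groups. One group $G_+$ has sum $B+1$, one group $G_-$ has sum $B-1$, and all other groups have sum $B$. Each of $G_+$ and $G_-$ contains an item larger than $B/2$. The question is whether the items can be divided into $k$ groups that all have sum $B$.
\end{definition}

Adding a group that consists of the single item $B$ does not change the answer, because this item must stay alone. We call this \emph{padding}.

\begin{lemma}\label{lem:reb}
\Reb{} is NP-hard.
\end{lemma}

\begin{proof}
Given $k\ge2$ and positive integers $\lambda_1,\dots,\lambda_r$ in unary with sum $kT$, it is NP-hard to decide whether they can be divided into $k$ groups of sum $T$. This follows from the strong NP-hardness of 3-Partition \cite{garey}. Put
\[
W=20k^3T,\qquad B=5W+8kT,\qquad g_j=2kT(2k+1-2j)\quad(j\in[k]).
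\]
We create the \emph{ordinary} items $8k\lambda_1,\dots,8k\lambda_r$. For each $j\in[k]$, we also create a \emph{label} $\ell_j$ and two \emph{tokens} $p_j,q_j$ of index $j$:
\[
\ell_j=3W-2j,\qquad p_j=W+j-g_j,\qquad q_j=W+j+g_j .
\]
All items lie in $\{2,\dots,B\}$, and all labels exceed $B/2$. The initial groups are as follows.
\begin{itemize}
\item $G_+$ consists of $\ell_1,p_1,p_2$ and all ordinary items. Its sum is $5W+1-g_1-g_2+8k^2T=B+1$.
\item For $1<j<k$, the group $\{\ell_j,p_{j+1},q_{j-1}\}$ has sum $5W+g_{j-1}-g_{j+1}=B$.
\item $G_-=\{\ell_k,q_{k-1},q_k\}$ has sum $5W-1+g_{k-1}+g_k=B-1$.
\end{itemize}
This is a valid instance of polynomial size. Since $\ell_j+p_j+q_j=5W$, a partition of the $\lambda_i$ into groups of sum $T$ gives a partition of the items into groups of sum $B$.

Conversely, consider a partition into $k$ groups of sum $B$. Define the \emph{bulk} of an ordinary item, a token and a label to be $0$, $W$ and $3W$, respectively. The absolute differences between the items and their bulks add up to at most
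\[
8k^2T+2k(k+1)+4k^3T\le10k^3T .
\]
Also $B-5W\le2k^3T$. So the bulk of each group is a multiple of $W$ within $12k^3T<W$ of $5W$, and it must equal $5W$. No group can therefore contain two labels. It follows that every group has exactly one label and two tokens.

Suppose that $\ell_j$ is grouped with tokens of indices $i$ and $i'$. Reducing the sum of the group modulo $2k$ gives $i+i'\equiv2j$. Both sides lie between $2$ and $2k$, so $i+i'=2j$. Hence $\ell_1$ is grouped with $p_1$ and $q_1$. Inductively, only tokens of index at least $j$ remain for $\ell_j$, so it is grouped with $p_j$ and $q_j$. The ordinary items in each group therefore sum to $8kT$, as required.
\end{proof}

\subsection{From Partitions to Demands}

Fix an instance of \Reb{} and put $m=k(B+1)$. Let $D$ be the multiset of $m$ integers that contains $k$ times the size of each item, $k$ copies of $-kB$, and otherwise zeros. There are at most $kB/2$ items, so $D$ is well defined. Its elements sum to $0$ and have absolute value less than $m$.

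The \emph{displacements} of a permutation $\pi$ of a finite set of integers are the numbers $\pi(u)-u$, counted with multiplicity. The next lemma shows that $D$ is hard to realize on an interval, but easy to realize on an interval with one hole.

\begin{lemma}\label{lem:lanes}
\begin{enumerate}
\item[(i)] Some permutation of $\{0,\dots,m-1\}$ has displacements $D$ if and only if the answer to the \Reb{} instance is ``Yes''.
\item[(ii)] For every $h\in\{0,\dots,m\}$ not divisible by $k$, we can construct in polynomial time a permutation of $\{0,\dots,m\}\setminus\{h\}$ with displacements $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
We call the residue classes modulo $k$ \emph{lanes}.

(i) Every lane of $\{0,\dots,m-1\}$ has $B+1$ points. A group of sum $B$ defines a cycle in a lane: start at the lowest point, advance by $k$ times each item in turn, and return from the highest point by a step of $-kB$. If the answer is ``Yes'', we use one lane for each group and fix all other points.

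Conversely, a permutation with displacements $D$ preserves every lane. A step of $-kB$ can start only at the highest point of a lane, so each of the $k$ lanes has exactly one such step. The displacements within a lane sum to $0$. Hence the items used in each lane sum to $B$.

(ii) In $\{0,\dots,m\}$, the lane of $0$ has $B+2$ points and every other lane has $B+1$. We fix all points other than $h$ in the lane of $h$, which is not the lane of $0$. In the other $k-2$ nonzero lanes, we place the given groups of sum $B$ as in (i).

Both $G_+$ and $G_-$ go into the lane of $0$. In units of $k$, its points are $0,\dots,B+1$, and we use the cycle
\[
0\ \xrightarrow{\ \text{items of }G_+\ }\ B+1\ \xrightarrow{\ -B\ }\ 1\ \xrightarrow{\ \text{items of }G_-\ }\ B\ \xrightarrow{\ -B\ }\ 0 .
\]
We take the largest item of $G_+$ first and the largest item of $G_-$ last. All items are at least $2$. So the intermediate points of the first path lie in $(B/2,B-1]$, and those of the second lie in $[3,B/2)$. Thus no point is repeated. We fix all unused points. The domain has $m$ points, so the number of zero displacements is also correct.
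\end{proof}

Let $n>m$ and write $n'=n-m$. In a list of $n$ demands, a \emph{core} is a set of $m$ rivals whose demands form the multiset
\[
\{\,n+n'+1+e : e\in D\,\}.
\]

\begin{lemma}\label{lem:onlyif}
A list of demands with a core is feasible only if the answer to the \Reb{} instance is ``Yes''.
\end{lemma}

\begin{proof}
The demands of the core sum to $m(n+n'+1)=2\sum_{j=n'+1}^nj$. So the core must receive the $m$ largest values of both $\sigma$ and $\tau$, and each of its demands must be met with equality. The map $n-\tau_i\mapsto\sigma_i-n'-1$, with $c_i$ ranging over the core, is then a permutation of $\{0,\dots,m-1\}$ with displacements $D$. Apply Lemma~\ref{lem:lanes}(i).
\end{proof}

\begin{lemma}\label{lem:if}
Suppose that a list of demands has a core and that the other $n'$ demands can be met by two permutations of $[n']$. If the answer to the \Reb{} instance is ``Yes'', then the list is feasible.
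\end{lemma}

\begin{proof}
Take a permutation $\pi$ from Lemma~\ref{lem:lanes}(i). The pairs $(\sigma,\tau)=(n'+1+\pi(u),\,n-u)$ for $0\le u<m$ meet the demands of the core. They leave the values in $[n']$ for the other rivals.
\end{proof}

Each construction below therefore has two tasks. It must create a core, and it must meet the remaining demands with values from $[n']$.

\subsection{Weights Away from $1$}

\begin{lemma}\label{lem:far}
Given a \Reb{} instance with $m=k(B+1)$, a weight $w=1+\eps>1$ and an integer $n\ge(w+4+8/\eps)m$, we can construct an equivalent 2-2BM instance with $n$ rivals and weight $w$. The time needed is polynomial in $n$ and the input size.
\end{lemma}

\begin{proof}
The assumption gives $n'\ge4m+8m/\eps$.

\medskip\noindent\textbf{Construction for $c^*$ and the core.}
As in \cite{shen}, $N_1$ ranks the core at the top and $N_2$ adjusts the totals. Let $d_1\ge\dots\ge d_m$ be the demands required of a core. They lie between $2n-2m+2$ and $2n$. Put
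\[
R=d_1-n,\qquad r=\up{R/w},\qquad a=n'+1-r,\qquad b=\up{wr}-R .
\]
Since $1\le R\le n\le wn'$, we have $1\le a\le n'$. Also $0\le b\le\up w$ and $f(n'+1)=R$. For $i\in[m]$, set
\[
x_i=n'+i,\qquad y_i=d_i-f(x_i).
\]
Consecutive values of $f$ increase by at least $1$ and at most $\up w$. Therefore
\[
n=y_1>y_2>\dots>y_m\ge n-2m-(m-1)\up w>\up w\ge b .
\]
So these scores are valid and distinct, and $c_1,\dots,c_m$ form a core.

\medskip\noindent\textbf{Construction for the remaining candidates.}
Let $X_0>\dots>X_{n'-1}$ and $Y_0>\dots>Y_{n'-1}$ be the unused scores of $N_1$ and $N_2$. Then $X_u\le n'-u$ and $Y_v\le n-v$. In particular,
\[
f(X_u)\le wr-w(u+1)+1-b\le R-wu\le n-wu .
\]

Cut $\{0,\dots,n'-1\}$ into $\down{n'/(4m)}$ intervals of length $4m$ and a remainder. Let $\rho$ be the permutation that exchanges the two halves of each interval by translation and fixes the remainder. We always have $v-\rho(v)\ge-2m$. We have $v-\rho(v)=2m$ for exactly
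\[
P=2m\down{n'/(4m)}\ge n'/2-2m\ge4m/\eps
\]
values of $v$. List the elements of $\{0,\dots,n'-1\}$ as $v_0,\dots,v_{n'-1}$, with these $P$ values first.

For $0\le u<n'$, we create a rival with scores $X_u$ and $Y_{v_u}$, and assign it $\sigma=n'-u$ and $\tau=n'-\rho(v_u)$. Its demand $d$ is at most $2n-wu-v_u$, so
\[
\sigma+\tau-d\ \ge\ \eps u+v_u-\rho(v_u)-2m .
\]
The right side is nonnegative for $u<P$ by the choice of $v_u$. It is nonnegative for $u\ge P$ because then $\eps u\ge4m$. Lemmas~\ref{lem:onlyif} and~\ref{lem:if} give the equivalence.
\end{proof}

\section{Case with $w$ Close to $1$}\label{sec:close}

Lemma~\ref{lem:far} needs $\eps n>8m$, so it does not give hardness when $\eps n$ is bounded. For such weights we build the sincere votes from the permutation in Lemma~\ref{lem:lanes}(ii).

\subsection{Unweighted Votes}

The construction is simplest for $w=1$. There a successful manipulation always exists, and we ask for the best margin. The hole in Lemma~\ref{lem:lanes}(ii) will be the position of $c^*$ in the vote of $N_1$.

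\begin{theorem}\label{thm:margin}
For two unweighted manipulators and two unweighted non-manipulators, it is NP-complete to decide whether some manipulation has a larger margin than Respective REVERSE. This holds even on instances where the best margin exceeds that of Respective REVERSE by at most one point.
\end{theorem}

\begin{proof}
Membership in NP is clear. Given a \Reb{} instance, put $n=m+2$, $a=n-1$ and $b=1$, so that $n'=2$. Apply Lemma~\ref{lem:lanes}(ii) with $h=m-1$, which is not divisible by $k$, to obtain a permutation $\pi$. For each $u\in\{0,\dots,m\}\setminus\{h\}$, create a rival with
\[
x=2+\pi(u),\qquad y=n-u .
\]
These rivals use the scores $\{2,\dots,n\}\setminus\{n-1\}$ of $N_1$ and $\{2,\dots,n\}\setminus\{3\}$ of $N_2$. We complete the votes with two more rivals, whose scores $(x,y)$ are $(0,3)$ and $(1,0)$.

Under Respective REVERSE, the lead over $c_i$ is $n+\mathbf 1[x_i<a]+\mathbf 1[y_i<b]$. The margin is $n$, attained at the rival with $x_i=n$. A margin of at least $n+1$ is possible exactly when the list $d'_i=x_i+y_i+1$ is feasible.

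In this list the first $m$ rivals form a core. The other two have $d'_i=4$ and $d'_i=2$, which are met by $(\sigma,\tau)=(2,2)$ and $(1,1)$. By Lemmas~\ref{lem:onlyif} and~\ref{lem:if}, the list is feasible if and only if the answer to the \Reb{} instance is ``Yes''. Finally, $\sum_id'_i=n(n+1)$, so a margin of $n+2$ is impossible.
\end{proof}

\subsection{Weighted Votes}

When $w$ is slightly above $1$, the function $f$ occasionally skips an integer. We use the last skipped integer as the hole.

\begin{lemma}\label{lem:near}
Consider a \Reb{} instance with $k_0\ge B+1$ groups, and put $m_0=k_0(B+1)$. Given $n\ge7$ and $w=1+\eps\in H_n$ with $\eps\le1/(2m_0+2)$, we can construct an equivalent 2-2BM instance with $n$ rivals and weight $w$. The time needed is polynomial in $n$ and the input size.
\end{lemma}

\begin{proof}
Let $L=\down{1/\eps}$, so that $L\ge2m_0+2$.

\medskip\noindent\textbf{Construction for $c^*$.}
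We choose $a$ and $b$ from the table below, whose three rows cover $H_n$. We then put $s=a+b$ and $t=n-a-\down{s/\eps}$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{clccl}
\toprule
Case & Range of $\eps$ & $a$ & $b$ & Resulting $t$\\
\midrule
1 & $\frac1n<\eps\le\frac1{n-1}$ & $0$ & $1$ & $t=1$\\
2 & $\frac1{n-1}<\eps\le\frac1{n-3}$ & $1$ & $0$ & $t\in\{1,2\}$\\
3 & $\frac2n<\eps$ & $0$ & $\up{\eps n}-1\ge2$ & $t\ge1$ and $\eps(t-1)<1$\\
\bottomrule
\end{tabular}
\end{center}
The last entry follows from $b<\eps n\le b+1$ and $\eps(n-t+1)>b$.

In every case, $f(x)-x=\up{\eps(x-a)}-s$ is nondecreasing and equals $1$ at $x=n$. It equals $0$ exactly when $(s-1)/\eps<x-a\le s/\eps$. Hence
\begin{equation}\label{eq:f}
\begin{aligned}
f(x)&=x+1 &&\text{for } n-t<x\le n,\\
f(x)&=x &&\text{for } n-t-L<x\le n-t,\\
f(x)&\le x &&\text{for all } x\le n-t.
\end{aligned}
\end{equation}

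\medskip\noindent\textbf{Construction for the core.}
Let $k_1=\max\{k_0,\up{t/(B+1)}\}$. Since $k_1(k_1+1)>k_1(B+1)\ge t\ge1$, the coprime numbers $k_1$ and $k_1+1$ cannot both divide $t$. Choose $k\in\{k_1,k_1+1\}$ not dividing $t$, and pad the instance to $k$ groups. From now on, $m=k(B+1)$ and $D$ refer to the padded instance.

We have $t\le m\le\max\{m_0,t+B\}+B+1\le t+2m_0$. So $h=m-t$ satisfies $0\le h\le L-2$, and it is not divisible by $k$. Since $n-t\ge sL$,
\begin{equation}\label{eq:room}
n'=n-t-h\ge(s-1)L+2 .
\end{equation}
In particular, $n'>s\ge\max\{a,b\}$.

Let $\Omega=\{0,\dots,m\}\setminus\{h\}$, and let $\pi$ be the permutation of $\Omega$ from Lemma~\ref{lem:lanes}(ii). By \eqref{eq:f}, the function $f$ maps $\{n'+1,\dots,n\}$ bijectively onto
\[
\{n'+1,\dots,n+1\}\setminus\{n-t+1\}=\{n'+1+u:u\in\Omega\}.
\]
For each $u\in\Omega$, we create a rival whose scores $x>n'$ and $y$ are given by
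\[
f(x)=n'+1+\pi(u),\qquad y=n-u .
\]
These scores are distinct within each vote. They are all at least $n'$, so they differ from the scores of $c^*$. The demand of the rival is $n+n'+1+\pi(u)-u$. Thus these $m$ rivals form a core.

\medskip\noindent\textbf{Construction for the remaining candidates.}
The unused scores of $N_1$ and $N_2$ are, respectively,
\[
\{0,\dots,n'\}\setminus\{a\}\qquad\text{and}\qquad\big(\{0,\dots,n'-1\}\setminus\{b\}\big)\cup\{n'+t\}.
\]
We call the rival with $y=n'+t$ \emph{special} and assign it $\tau=n'$. Every other remaining rival gets $\tau=y+\mathbf 1[y<b]$. This uses each value in $[n']$ once. It remains to pair the scores of $N_1$ with those of $N_2$ and to choose $\sigma$. By \eqref{eq:f}, every unused score $x$ satisfies $f(x)\le x$.

In Case 2, the special rival gets $x=0$ and $\sigma=1$. Since $f(0)=\up{-w}=-1$, its demand is $n'+t-1\le n'+1=\sigma+\tau$. We pair the other scores arbitrarily and put $\sigma=x$ for $2\le x\le n'$. This meets all other demands.

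In Cases 1 and 3, we have $a=0$, so the unused scores of $N_1$ are $1,\dots,n'$. We also have $n'\ge t+1$ by \eqref{eq:room}, because either $t=1$, or $s\ge2$ and $t\le L+1$. The special rival gets $x=1$. We pair $x=t+1$ with $y=0$. If $t\ge2$, we also pair $x=t$ with $y=1$. We pair the other scores arbitrarily, and put
\[
\sigma=\begin{cases}
t+1&\text{if }x=1,\\
x-1&\text{if }2\le x\le t+1,\\
x&\text{if }t+1<x\le n'.
\end{cases}
\]
The demand of the special rival is at most $n'+t+1=\sigma+\tau$. The demands of the rivals with $x>t+1$ are also met. Each rival with $2\le x\le t+1$ has lost one unit of $\sigma$, which is made up as follows.
\begin{itemize}
\item If $x=t+1$, then $y=0<b$, so $\tau=y+1$.
\item If $x=t\ge2$, we are in Case 3. Then $y=1<b$, so again $\tau=y+1$.
\item If $2\le x\le t-1$, we are in Case 3 and $\eps x<1$. Then $f(x)=x+1-b\le x-1=\sigma$.
\end{itemize}
In all three cases, the remaining demands are met by two permutations of $[n']$. Lemmas~\ref{lem:onlyif} and~\ref{lem:if} give the equivalence.
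\end{proof}

We now combine the two constructions.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The problem is clearly in NP. Take a \Reb{} instance, pad it so that it has $k_0\ge B+1$ groups, and put $m_0=k_0(B+1)$. Suppose that $n$ satisfies
\begin{equation}\label{eq:n}
n\ge32m_0(m_0+1),\qquad w(n)\in H_n,\qquad w(n)\le\frac{n}{10m_0},
\end{equation}
and write $w(n)=w=1+\eps$. If $\eps\le1/(2m_0+2)$, we apply Lemma~\ref{lem:near}. Otherwise
\[
(w+4+8/\eps)m_0\le5wm_0+16m_0(m_0+1)\le n,
\]
and we apply Lemma~\ref{lem:far}. Either way, we obtain an equivalent 2-2BM instance in time polynomial in $n$.

For (i), we can satisfy \eqref{eq:n} with $n$ a fixed polynomial in $m_0$, since the last condition holds for large $n$ once $n^\gamma\ge10m_0$. NP-hardness follows from Lemma~\ref{lem:reb}.

For (ii), Lemma~\ref{lem:reb} gives an absolute constant $c$ such that a 3-SAT formula with $v\ge2$ variables reduces to a padded instance with $m_0\le v^c$. Put $C=2c+2$ and $n=2^{\up{\sqrt v}}$. For large $v$ we have $n/w(n)\ge v^{c+1}\ge10m_0$, and \eqref{eq:n} holds. A polynomial-time algorithm for 2-2BM would then solve 3-SAT in time $2^{O(\sqrt v)}$, contrary to ETH.
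\end{proof}

\section{Conclusion}

We have located the boundary between easy and hard weights for 2-2BM with $n+1$ candidates. For polynomial-time computable weights up to $n^{1-\gamma}$, the problem is in P on $E_n$ and NP-complete on $H_n$. The transition that appears at $w=1$ for constant weights thus consists of three transitions, at $1+\frac1n$, $1+\frac1{n-3}$ and $1+\frac2n$. At $w=1$ itself, finding the best margin is already NP-hard.

Two questions remain. For very large weights, we do not decide membership in P between $n/(\log n)^C$ and $n/\log n$. For constant weights $0<w<1$, a successful manipulation always exists, but we do not know whether one with the best margin can be found efficiently.

\end{document}
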